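\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linearizing the quadratic shortest path problem\\ on planar and bounded-genus digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the quadratic shortest path problem (QSPP) is linearizable if some vector of arc costs reproduces the quadratic cost of every simple $s$-$t$ path. This property can be tested in polynomial time on directed grid graphs and on all acyclic digraphs, while testing it on general digraphs is coNP-complete.

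We show that it can be tested in polynomial time on all planar digraphs, with no restriction on directed cycles. More generally, for costs of order $d$ on a digraph with $n$ vertices and $m$ arcs that is embedded in a surface of Euler genus $g$, we compute $(n+m)^{\Oh(d+g)}$ paths that decide linearizability. These paths do not depend on the costs. The result extends to digraphs whose strong components have bounded genus after a bounded number of vertices is deleted.

Finally, we solve the linearization problem on the directed grid graph $G_{p,q}$ in $\Oh(pq+\nu)$ time, where $\nu$ is the number of nonzero interaction costs.
\end{abstract}

\section{Introduction}

In the quadratic shortest path problem (QSPP), a path is charged for each of its arcs and for each pair of its arcs, and one seeks a cheapest simple path from $s$ to $t$. The problem is NP-hard \cite{Rostami}. An instance is easy, however, if there are nonnegative arc costs that give every $s$-$t$ path the same value as the quadratic costs do. The \emph{linearization problem} is to find such arc costs, or to decide that there are none.

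Hu and Sotirov \cite{HS18} solve this problem on the directed grid graph $G_{p,q}$ in $\Oh(p^3q^2+p^2q^3)$ time. In \cite{HS21} they solve it on every acyclic digraph with $n$ vertices and $m$ arcs in $\Oh(nm^3)$ time. \c{C}ela, Klinz, Lendl, Woeginger and Wulf \cite{Cela25} reduce this bound to $\Oh(m^2)$. They also treat costs of order $d$, where any set of at most $d$ arcs may interact, in $\Oh(d^2m^d)$ time. These algorithms use the fact that in an acyclic digraph every $s$-$v$ path can be continued by every $v$-$t$ path. With directed cycles this fails, and \c{C}ela et al.~\cite{Cela21} prove that deciding linearizability on general digraphs is coNP-complete.

Road networks, and grids with two-way or arbitrarily directed streets, have many directed cycles but are planar or nearly so. We prove that the linearization problem is solvable in polynomial time on such digraphs. To our knowledge, this was not known even for quadratic costs on planar digraphs.

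Several ideas in the proof come from earlier work. Nedev \cite{Nedev} finds even paths in planar digraphs by exchanging the two sides of minimal regions; see also Chauhan et al.~\cite{Chauhan}. Our switches play the same role. Lowering the order of the costs by taking differences is used in \cite{Cela25}. Schrijver \cite{Sch94,Sch12} finds disjoint paths in planar digraphs and on orientable surfaces by enumerating topological types and solving a labelling problem on the faces for each type. Lemmas \ref{lem:records} and \ref{lem:formula} are a variant of his method. Mastrolilli \cite{Mastrolilli} shows that one can test efficiently whether a polynomial of bounded degree vanishes on all solutions of a 2-SAT formula. This does not apply directly here, because a labelling encodes paths together with extra cycles, which must be removed before the cost is evaluated. The main new step, Proposition \ref{prop:degree}, deals with this difficulty.

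\medskip
\noindent\textbf{Main results and outline.}\\
In Section \ref{sec:form}, we reduce the linearization problem to computing a \emph{test set} of paths. In Section \ref{sec:switch}, we list polynomially many local exchanges, called switches, and show that a cost function that is invariant under them has a property that we call flatness. In Section \ref{sec:flat}, we decide whether a flat cost function vanishes identically.

In Section \ref{sec:main}, we combine the two steps. Theorem \ref{thm:surface} gives a test set for costs of order $d$ in Euler genus $g$ in $(n+m)^{\Oh(d+g)}$ time. Theorem \ref{thm:main} and Corollary \ref{cor:main} solve the linearization problem on a larger class, which contains all acyclic digraphs and all digraphs of bounded genus.

In Section \ref{sec:grid}, we return to $G_{p,q}$ and give an algorithm that is linear in the number of arcs and nonzero costs.

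\section{Problem formulation}\label{sec:form}

Let $G=(V,A)$ be a digraph without loops, with $n\ge2$ vertices and $m$ arcs, and put $N=n+m$. Paths are directed and simple, and a single vertex counts as a path. A \emph{cost function of order $d$} is a polynomial $f$ of degree at most $d$ in variables $x_e$, $e\in A$. We identify a set of arcs with its characteristic vector, so that $f(P)$ is the cost of the path $P$. The QSPP is the case $f(x)=x^{\mathrm T}Qx+c^{\mathrm T}x$. A \emph{linearization vector} is a vector $c'\ge0$ such that
\begin{equation}\label{eq:lin}
\sum_{e\in P}c'_e=f(P)
\end{equation}
for every $s$-$t$ path $P$. Our results also hold if $c'$ may have negative entries.

Let $\pi=((s_1,t_1),\ldots,(s_k,t_k))$ be a list of pairs of vertices, called terminals. A \emph{$\pi$-linkage} $X=(X_1,\ldots,X_k)$ consists of pairwise vertex-disjoint paths, where $X_i$ is an $s_i$-$t_i$ path. Given $\pi$, it is determined by its characteristic vector.

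A \emph{$d$-test set} for $\F\subseteq\{0,1\}^A$ is a subset $\T\subseteq\F$ such that every real polynomial of degree at most $d$ that vanishes on $\T$ vanishes on $\F$. Suppose that $d\geq1$ and that $\T$ is a $d$-test set for the $s$-$t$ paths. Since $f(x)-c'^{\mathrm T}x$ has degree at most $d$, it suffices to impose \eqref{eq:lin} for $P\in\T$. The linearization problem is then a linear program with $|\T|$ equations.

\begin{lemma}\label{lem:test}
Let $\T_1,\T_2$ be $d$-test sets for $\F_1,\F_2$.
\begin{enumerate}
\item[a)] $\T_1\cup\T_2$ is a $d$-test set for $\F_1\cup\F_2$.
\item[b)] If $x^0+\F_1+\F_2\subseteq\{0,1\}^A$, then $x^0+\T_1+\T_2$ is a $d$-test set for it.
\item[c)] $\T_1$ can be reduced to a $d$-test set with at most $(m+1)^d$ elements, in time polynomial in $N$, $|\T_1|$ and $(m+1)^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part a) is immediate. For b), let $f$ vanish on $x^0+\T_1+\T_2$. Fixing the summand from $\T_2$ shows that $f$ vanishes on $x^0+\F_1+\T_2$. Then fix the summand from $\F_1$. For c), evaluate all monomials of degree at most $d$ at each element of $\T_1$, and keep a basis of the resulting vectors.
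\end{proof}

Embeddings are given combinatorially, and surfaces are connected but need not be orientable. Planar digraphs have Euler genus $g=0$. We may assume that $d,g\le m$. Curves on triangulated surfaces are piecewise linear.

\section{Switches}\label{sec:switch}

\textbf{Assumptions.} In this section and the next, $G$ is embedded in a closed surface of Euler genus $g$, and a list $\pi$ of $k\geq1$ pairs is fixed. We attach a pendant arc entering each $s_i$ and a pendant arc leaving each $t_i$, and take the $2k$ new vertices as terminals. The linkages of the old and the new instance correspond one-to-one. Next to each new terminal we remove an open disc. This gives a compact surface $\Sigma$ whose boundary meets $G$ exactly in the terminals.

Two linkages $X,X'$ are \emph{close} if the $k$ graphs $X_i\cup X_i'$ are pairwise disjoint, and every cycle in them, directed or not, is contractible in $\Sigma$. A cost function is \emph{flat} if it takes equal values on any two close linkages.

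A \emph{switch} is a pair $(B,B')$ of distinct $u$-$v$ paths that have only $u$ and $v$ in common. To \emph{apply} it is to replace the subpath $B$ by $B'$. We allow this only when the result is again a path or a linkage. Note that no switch contains a pendant arc.

\begin{lemma}\label{lem:two}
A path $P$ can be transformed into any path $P'$ with the same ends by applying switches contained in $P\cup P'$.
\end{lemma}
\begin{proof}
Suppose that $P\ne P'$, and let $u$ be the last vertex of their common initial part. Follow $P'$ from $u$ to the next vertex $v$ that lies on $P$. As $P'$ is simple, $v$ comes after $u$ on $P$. Replacing $P[u,v]$ by $P'[u,v]$ gives a path in $P\cup P'$ that shares a longer initial part with $P'$.
\end{proof}

\begin{proposition}\label{prop:switch}
One can compute in polynomial time a list $\mathcal S$ of switches such that any linkage can be transformed into any close linkage by applying switches from $\mathcal S$.
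\end{proposition}
\begin{proof}
Given an arc $e$, one of its two sides, and a vertex $v$, we grow an \emph{extreme path} as follows. Start with $e$, and carry the chosen side along the path. Let $x\neq v$ be the current end. Call an arc leaving $x$ admissible if it starts an $x$-$v$ path that meets the current path only in $x$. Rotate around $x$, beginning at the last arc and turning through the chosen side, and append the first admissible arc. If there is none, discard the triple. Let $\mathcal S$ consist of all switches formed by two extreme paths.

Let $X,X'$ be close. We transform $X_i$ into $X_i'$ by Lemma \ref{lem:two}, for one $i$ at a time. Every intermediate system is a linkage, and every switch used is a contractible simple closed curve. Such a curve bounds a disc \cite[Theorem 1.7]{Epstein}. It therefore suffices to connect two linkages $Y+B$ and $Y+B'$, where $(B,B')$ is a switch from $u$ to $v$ that bounds a closed disc $D$. We use induction on the number of arcs in $D$.

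Each path of $Y$ has an end on $\partial\Sigma$, which is outside $D$. It meets $\partial D$ at most in its other end. Hence $Y\cap D=\{u,v\}$, and $Y+B''$ is a linkage for every $u$-$v$ path $B''$ in $D$.

Suppose that $D$ contains a third $u$-$v$ path $B''$. Use Lemma \ref{lem:two} to pass from $B$ to $B''$, and from $B''$ to $B'$. Neither $B\cup B''$ nor $B''\cup B'$ contains $\partial D$. So each switch used bounds a disc in $D$ with fewer arcs, and the induction hypothesis applies.

Suppose now that there is no third path. We claim that $B$ is the extreme path for its first arc, the side on which $D$ lies, and $v$. Let $x$ be an inner vertex of $B$, and let $B[u,x]$ be the current path. The next arc of $B$ is admissible, and the arcs before it in the rotation enter the interior of $D$. If one of them were admissible, then the corresponding $x$-$v$ path would first return to $\partial D$ at a vertex $z\notin B[u,x]$. Following $B$ to $x$, this path to $z$, and then $B$ or $B'$ to $v$ would give a third path in $D$. This proves the claim. By symmetry $B'$ is extreme too, so $(B,B')\in\mathcal S$.
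\end{proof}

\section{Flat cost functions}\label{sec:flat}

A flat cost function need not be constant. Paths can wind around the terminals in different ways. They can also block each other cyclically, so that many subpaths can only move together. We handle the first phenomenon by enumeration and the second by a 2-SAT formula.

\subsection{Types of linkages}

We subdivide the arcs and add auxiliary edges, which paths may not use, so that $G$ lies in a simplicial triangulation of $\Sigma$ of size $N^{\Oh(1)}$. The variable of a subdivided arc is assigned to one of its pieces.

We use the following standard fact, which is given by the tree--cotree construction (see e.g.\ \cite{EN}). A triangulated compact surface with nonempty boundary and Euler characteristic $1-r$ can be cut into a disc along $r$ disjoint simple curves with ends on the boundary. These \emph{cuts} avoid the vertices, cross the edges polynomially many times, and can be found in polynomial time. For $\Sigma$ we have $r=g+2k-1$. We fix such cuts and refine the triangulation so that they consist of edges.

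The universal cover $\tilde\Sigma$ consists of copies of the disc, called \emph{tiles}, glued along the cuts in the pattern of a tree. A finite connected union of tiles is a closed disc. The deck group $\Gamma$ is free of rank $r$, and it acts freely on vertices and on triangles. We represent tiles by reduced words in $\Gamma$.

Fix a lift $\tilde s_i$ of each $s_i$. For a linkage $X$, let $\tilde X_i$ be the lift of $X_i$ that starts at $\tilde s_i$, and let $\tilde t_i$ be its last vertex. The \emph{type} of $X$ is $(\tilde t_1,\ldots,\tilde t_k)$. A \emph{record} of $X$ is its type together with at most $2d+1$ \emph{marks} $(i,v)$, where $v$ is a vertex of $\tilde X_i$.

\begin{lemma}\label{lem:records}
One can compute in $N^{\Oh(d+g+k)}$ time a list $\mathcal R$ that contains every record of every linkage.
\end{lemma}
\begin{proof}
Marks at terminals can be added at the end. Guess the projections of the other marked vertices, and the arcs by which $X$ enters and leaves them. Remove a small open disc around each of these vertices. Then $X$ becomes a system of at most $k+2d+1$ disjoint simple curves, with known ends on the boundary. Cut the new surface into a disc along at most $r+2d+1$ new cuts that avoid these ends. The system crosses the cuts $N^{\Oh(1)}$ times, and it falls into disjoint chords of the disc.

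Each cut appears as two sides of the disc. If some chord has both ends on one side, push an innermost such chord across the cut. This isotopy removes two crossings. Repeat until no such chord is left.

Now regard the sides and the ends of the curves as $\ell=\Oh(d+g+k)$ points on a circle. The pairs of points joined by chords form an outerplanar graph, so there are at most $2\ell$ such pairs. Each has multiplicity $N^{\Oh(1)}$. Since the chords are disjoint, the pairs and their multiplicities determine the order of the chords along each side. Thus they determine the system up to isotopy with fixed ends.

We try all $N^{\Oh(\ell)}$ choices. Whenever a choice gives curves that join up through the removed discs to $s_i$-$t_i$ curves, we lift these curves to $\tilde\Sigma$ and read off a record. This takes polynomial time for each choice. An isotopy with fixed ends does not change the record, so every record is found.
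\end{proof}

Take all tiles that contain $\tilde s_i$, or a vertex that occurs in $\mathcal R$ as $\tilde t_i$ or in a mark $(i,v)$. Let $\Omega_i$ be the smallest connected union of tiles that includes them. It is a closed disc with $N^{\Oh(d+g+k)}$ triangles. For every linkage $X$, the path $\tilde X_i$ lies in the interior of $\Omega_i$, except for its ends.

\subsection{A 2-SAT formula for each type}

Fix a type $(\tilde t_1,\ldots,\tilde t_k)$ from $\mathcal R$. The points $\tilde s_i,\tilde t_i$ split the boundary circle of $\Omega_i$ into two open intervals $\partial^+\Omega_i$ and $\partial^-\Omega_i$. Orient $\Omega_i$ so that $\partial^+\Omega_i$ is on the left when one travels from $\tilde s_i$ to $\tilde t_i$.

A \emph{strand} is a pair $\sigma=(i,\gamma)$ with $\gamma\in\Gamma$. We write $i$ for the strand $(i,1)$. Put $\Omega_\sigma=\gamma\Omega_i$, $s_\sigma=\gamma\tilde s_i$, $t_\sigma=\gamma\tilde t_i$ and $\partial^\pm\Omega_\sigma=\gamma\partial^\pm\Omega_i$, and transport the orientation by $\gamma$.

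A simple $s_\sigma$-$t_\sigma$ curve through the interior of $\Omega_\sigma$ splits $\tilde\Sigma$ into two sides. Side $\eps\in\{+,-\}$ is the one that contains $\partial^\eps\Omega_\sigma$. For a strand $\tau\ne\sigma$, let $\eta(\sigma,\tau)$ be the side that contains $s_\tau$. The point $s_\tau$ lies on one of the two boundary intervals, or in a subtree of tiles attached to one of them. So $\eta(\sigma,\tau)$ does not depend on the curve, and it is easy to compute.

For each $i$ and each closed triangle $\Phi\subseteq\Omega_i$ we introduce a variable $y_i(\Phi)\in\{+,-\}$, the \emph{sign} of $\Phi$. For $\sigma=(i,\gamma)$, the symbol $y_\sigma(\gamma\Phi)$ denotes the same variable. The clauses are as follows.
\begin{enumerate}
\item[(C0)] If $\Phi\subseteq\Omega_\sigma$ meets $\partial^\eps\Omega_\sigma$, then $y_\sigma(\Phi)=\eps$.
\item[(C1)] If $\Phi,\Phi'\subseteq\Omega_\sigma$ lie to the left and to the right of an oriented edge that is not a lifted arc of $G$, then $y_\sigma(\Phi)=-$ or $y_\sigma(\Phi')=+$.
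\item[(C2)] If $\sigma\neq\tau$, and $\Phi\subseteq\Omega_\sigma$ and $\Phi'\subseteq\Omega_\tau$ have a common vertex, then $y_\sigma(\Phi)=\eta(\sigma,\tau)$ or $y_\tau(\Phi')=\eta(\tau,\sigma)$.
\end{enumerate}
In (C2) we allow $\Phi=\Phi'$. Translating by $\Gamma$ does not change a clause, and at most nine translates of one triangle meet another triangle. So the formula can be built and solved in $N^{\Oh(d+g+k)}$ time.

For a solution $y$, let $H_\sigma(y)$ be the digraph formed by the oriented inner edges of $\Omega_\sigma$ that have sign $+$ on the left and sign $-$ on the right. A point belongs to $H_\sigma(y)$ if and only if it lies in triangles of $\Omega_\sigma$ of both signs. We say that $y$ \emph{carries} a linkage $X$ of the fixed type if $\tilde X_i\subseteq H_i(y)$ for all $i$.

\begin{lemma}\label{lem:formula}
\begin{enumerate}
\item[a)] For a solution $y$, the graphs $H_\sigma(y)$ are pairwise disjoint, and each $H_i(y)$ contains an $\tilde s_i$-$\tilde t_i$ path. Any choice of such paths projects to a linkage.
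\item[b)] Let $y,y'$ be solutions with $H_\sigma(y)\cap H_\tau(y')=\emptyset$ for all $\sigma\ne\tau$. Then each linkage carried by $y$ is close to each linkage carried by $y'$.
\item[c)] Every linkage of the fixed type is carried by a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
a) A common vertex of $H_\sigma(y)$ and $H_\tau(y)$ would lie in triangles of both signs for both strands, contrary to (C2). By (C1), $H_i(y)$ consists of lifted arcs. By (C0), it meets the boundary only in $\tilde s_i$ and $\tilde t_i$. Counting the sign changes around each vertex shows that $H_i(y)$ is a unit flow from $\tilde s_i$ to $\tilde t_i$, so it contains a path. All translates of the chosen paths are pairwise disjoint. Hence their projections are simple and pairwise disjoint.

b) The graphs $H_\sigma(y)\cup H_\sigma(y')$ are pairwise disjoint. So the projection is injective on the disjoint union of the $k$ graphs $H_i(y)\cup H_i(y')$. Every cycle in the image lifts to a cycle, and is therefore contractible.

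c) Give each triangle of $\Omega_i$ the side of $\tilde X_i$ on which it lies. Then (C0) and (C1) hold, and $H_i(y)=\tilde X_i$. Let $P_\sigma,P_\tau$ be the lifted paths of two distinct strands. They are disjoint. The closed side $-\eta(\sigma,\tau)$ of $P_\sigma$ is connected, misses $P_\tau$, and contains $s_\sigma$. Thus it lies in the open side $\eta(\tau,\sigma)$ of $P_\tau$. This gives (C2).
\end{proof}

\subsection{Nearest solutions of nonzero cost}

Let $f$ be a flat cost function of order $d$. By Lemma \ref{lem:formula}, $f$ has the same value $\varphi(y)$ on all linkages carried by a solution $y$. Fix a solution $y^0$, and suppose that $\varphi$ is not identically zero. Among the solutions with $\varphi(y)\neq0$, let $y$ differ from $y^0$ in the fewest variables.

The \emph{implication digraph} has the literals as vertices, and arcs $\neg\lambda\to\mu$ and $\neg\mu\to\lambda$ for each clause $\lambda\vee\mu$. An arc from (C1) joins literals that assert the same sign for two adjacent triangles of one strand. An arc from (C2) is called a \emph{push}. It has the form
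\begin{equation}\label{eq:push}
[\,y_\sigma(\Phi)=-\eta(\sigma,\tau)\,]\ \longrightarrow\ [\,y_\tau(\Phi')=\eta(\tau,\sigma)\,].
\end{equation}
Let $Z$ be the set of literals that are true in $y$ and false in $y^0$. Consider the subgraph induced by $Z$, and let $Z_1,\ldots,Z_h$ be its strong components without entering arcs. We call them \emph{blocks}. For $\xi\in\{0,1\}^h$, let $y^\xi$ arise from $y$ by making the literals of $Z_b$ false for every $b$ with $\xi_b=0$.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[a)] Each $y^\xi$ is a solution, and $\varphi(y^\xi)=\varphi(y)\,\xi_1\cdots\xi_h$.
\item[b)] Choose one literal from each block. Then $y$ arises from $y^0$ by making true all literals that are reachable from the chosen ones.
\item[c)] Each block contains both ends of a push.
\end{enumerate}
\end{lemma}
\begin{proof}
a) In each variable, $y^\xi$ agrees with one of the solutions $y$ and $y^0$. So a violated clause would give an arc $\lambda\to\mu$ within $Z$ for which $\lambda$ is true and $\mu$ is false in $y^\xi$. This arc would enter a block, which is impossible. The formula for $\varphi$ follows from the choice of $y$.

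b) All reachable literals are true in $y$, and every literal of $Z$ is reachable.

c) Let $y'$ arise from $y$ by making only $Z_b$ false. Then $\varphi(y')=0\ne\varphi(y)$. By flatness and Lemma \ref{lem:formula}b), there are $\sigma\ne\tau$ such that $H_\sigma(y)$ and $H_\tau(y')$ share a vertex. At this vertex there are triangles with $y_\sigma(\Phi)=-\eta(\sigma,\tau)$ and $y'_\tau(\Phi')=-\eta(\tau,\sigma)$. Since $y$ and $y'$ both satisfy \eqref{eq:push}, its two literals are true in $y$ and false in $y'$. Hence they lie in $Z_b$.
\end{proof}

Our aim is to bound $h$. We say that $b$ \emph{moves $\Phi$ for $\sigma$} if $\Phi\subseteq\Omega_\sigma$ and the variable $y_\sigma(\Phi)$ occurs in $Z_b$. Let $M_b\subseteq\tilde\Sigma$ be the union of
\begin{itemize}
\item the interiors of the triangles that $b$ moves for some strand,
\item the interiors of the edges between two such triangles, and
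\item the vertices of $\Phi\cap\Phi'$, whenever $b$ moves $\Phi$ for $\sigma$ and $\Phi'$ for some $\tau\neq\sigma$.
\end{itemize}

\begin{lemma}\label{lem:disjoint}
The sets $M_1,\ldots,M_h$ are pairwise disjoint.
\end{lemma}
\begin{proof}
Suppose that $b$ moves $\Phi$ for $\sigma$, that $b'\ne b$ moves $\Phi'$ for $\tau$, and that $\Phi$ meets $\Phi'$. All four pairs of signs occur among the solutions $y^\xi$. So (C2) forces $\sigma=\tau$. As the two variables are distinct, $\Phi\ne\Phi'$. Thus no triangle is moved by two blocks, which settles the triangles and the edges. If a vertex of $M_b$ lay in a triangle moved by $b'$, then $\tau$ would have to equal two different strands.
\end{proof}

The next lemma shows that a moved triangle is always joined to the boundary interval of its own sign, whatever the other blocks do.

\begin{lemma}\label{lem:ray}
Let $b$ move $\Phi$ for $\sigma$, let $\alpha\in\{0,1\}$, and let $\eps$ be the value of $y^\xi_\sigma(\Phi)$ when $\xi_b=\alpha$. There is a curve in $M_b\cap\Omega_\sigma$ from the centre of $\Phi$ to $\partial^\eps\Omega_\sigma$ with the following properties. Only its last point is on the boundary of $\Omega_\sigma$. Whenever $\xi_b=\alpha$, all triangles of $\Omega_\sigma$ that meet the curve have sign $\eps$ in $y_\sigma^\xi$.
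\end{lemma}
\begin{proof}
Consider the literals on the variables of $Z_b$ that are false when $\xi_b=\alpha$. They form either $Z_b$ or the set of its negations. By Lemma \ref{lem:blocks}c) and contraposition, they induce a strongly connected digraph that contains a push. Take an infinite walk in this digraph that starts at the literal on $y_\sigma(\Phi)$ and uses infinitely many pushes.

By translating each clause suitably, we lift the walk to a sequence of triangles of $\tilde\Sigma$ that starts with $\Phi$. The pushes divide the sequence into finite runs $0,1,2,\ldots$. The triangles of run $j$ are moved by $b$ for one strand $\sigma_j$, where $\sigma_0=\sigma$ and $\sigma_{j+1}\neq\sigma_j$. Consecutive triangles of a run share an edge. The last triangle of a run shares a vertex with the first triangle of the next.

Let $\xi_b=\alpha$. All literals of the walk are false. So the triangles of run $j$ have a common sign $\eps_j$ for $\sigma_j$, with $\eps_0=\eps$, and \eqref{eq:push} gives
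\[
\eta(\sigma_j,\sigma_{j+1})=\eps_j,\qquad \eta(\sigma_{j+1},\sigma_j)=-\eps_{j+1}.
\]
Take any linkage of the fixed type. Let $P_j$ be its lifted path for the strand $\sigma_j$, and let $U_j$ be the open side $\eps_j$ of $P_j$. The two equations say that $P_{j+1}\subseteq U_j$ and that $P_j$ misses the closure $\overline{U_{j+1}}$. This closure is connected and contains $P_{j+1}$, so $\overline{U_{j+1}}\subseteq U_j$. It follows that the strands $\sigma_j$ are pairwise distinct, and that
\[
\eta(\sigma,\sigma_j)=\eps,\qquad \eta(\sigma_j,\sigma)=-\eps_j\qquad(j\ge1).
\]
By (C2), every triangle of $\Omega_\sigma$ that meets a triangle of a run $j\geq1$ has sign $\eps$ for $\sigma$.

Join the centres of consecutive triangles, through the midpoint of the common edge within a run, and through a common vertex between runs. The resulting curve lies in $M_b$, and every triangle of $\Omega_\sigma$ that meets it has sign $\eps$. A triangle lies in $\Omega_\tau$ for only finitely many strands $\tau$. So the sequence contains infinitely many distinct triangles, and the curve leaves $\Omega_\sigma$. Stop it at its first point on the boundary of $\Omega_\sigma$. By (C0), this point lies in $\partial^\eps\Omega_\sigma$.
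\end{proof}

A \emph{wall} of $\Omega_i$ is a path component of some $M_b\cap\Omega_i$ that contains the interior of a triangle moved by $b$ for $i$. By Lemma \ref{lem:disjoint}, the walls of $\Omega_i$ are pairwise disjoint. A \emph{crosscut} is a simple curve from $\partial^+\Omega_i$ to $\partial^-\Omega_i$ through the interior of $\Omega_i$. It separates $\tilde s_i$ from $\tilde t_i$ in $\Omega_i$.

\begin{lemma}\label{lem:gate}
Let $W\subseteq M_b$ be a wall of $\Omega_i$, and let $\alpha\in\{0,1\}$. There are a crosscut $C\subseteq W$ and a point $z$ such that $C\cap H_i(y^\xi)=\{z\}$ whenever $\xi_b=\alpha$. The point $z$ lies in a triangle that $b$ moves for $i$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a triangle moved by $b$ for $i$ whose interior lies in $W$. Let $\eps$ be its sign when $\xi_b=\alpha$. Apply Lemma \ref{lem:ray} to $\Phi$ and $1-\alpha$. This gives a curve $\rho$ that ends in $\partial^{-\eps}\Omega_i$. A triangle of $\Omega_i$ that meets $\rho$ has sign $-\eps$ whenever $\xi_b=1-\alpha$. Hence either it has sign $-\eps$ for all $\xi$, or it is moved by $b$ for $i$ and has sign $\eps$ when $\xi_b=\alpha$.

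Follow $\rho$ backwards from the boundary, up to the first point $z$ that lies in a triangle $\Phi'$ of the second kind. This point exists because $\Phi$ is of the second kind, and by (C0) it is not on the boundary. Continue from $z$ to the centre of $\Phi'$. Then follow the curve given by Lemma \ref{lem:ray} for $\Phi'$ and $\alpha$, which ends in $\partial^\eps\Omega_i$.

The whole curve lies in $W$. Let $\xi_b=\alpha$. The points before $z$ lie only in triangles of sign $-\eps$, and the points after $z$ only in triangles of sign $\eps$. So the curve meets $H_i(y^\xi)$ at most in $z$. Remove its loops to obtain a crosscut $C$. Since $H_i(y^\xi)$ contains an $\tilde s_i$-$\tilde t_i$ path, it does meet $C$.
\end{proof}

\begin{proposition}\label{prop:degree}
There are at most $2d$ blocks. Moreover, if $y$ carries $X$, then each block contains a literal on a variable $y_i(\Phi)$ such that $\Phi$ contains a vertex of $\tilde X_i$.
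\end{proposition}
\begin{proof}
Fix $i$. The walls of $\Omega_i$ are disjoint connected sets, and each contains a crosscut. Hence they can be ordered as $W_1,\ldots,W_l$ so that every crosscut in $W_j$ separates $\tilde s_i,W_1,\ldots,W_{j-1}$ from $W_{j+1},\ldots,W_l,\tilde t_i$. Indeed, disjoint crosscuts of a disc are linearly ordered. The order does not depend on which crosscuts are chosen, because a wall lies on one side of any crosscut in another wall.

Let $W_j\subseteq M_{b_j}$. For each wall and each $\alpha$, fix a crosscut and a point as in Lemma \ref{lem:gate}. Given $\xi$, let $C_j$ and $z_j$ be those fixed for $W_j$ and $\alpha=\xi_{b_j}$. Put $z_0=\tilde s_i$ and $z_{l+1}=\tilde t_i$. The crosscuts divide $\Omega_i$ into closed discs $D_0,\ldots,D_l$, where $D_j$ lies between $C_j$ and $C_{j+1}$. Here and below, walls with index $0$ or $l+1$ are to be ignored.

We claim that $H_i(y^\xi)\cap D_j$, with its directions, depends only on $\xi_{b_j}$ and $\xi_{b_{j+1}}$. These two values determine $D_j$, as well as the points $z_j,z_{j+1}$ in which $H_i(y^\xi)$ meets the two crosscuts. Consider a point of $D_j$ that is not on these crosscuts, and a triangle of $\Omega_i$ that contains it. The interior of this triangle meets $D_j$. If its sign depends on $\xi$, then its interior lies in a wall that meets $D_j$, that is, in $W_j$ or $W_{j+1}$. This proves the claim.

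Every $\tilde s_i$-$\tilde t_i$ path in $H_i(y^\xi)$ visits $z_1,\ldots,z_l$ in this order, and its part from $z_j$ to $z_{j+1}$ lies in $D_j$. So we can choose a simple directed $z_j$-$z_{j+1}$ curve in $H_i(y^\xi)\cap D_j$ as a function of $\xi_{b_j}$ and $\xi_{b_{j+1}}$ alone. These pieces join to an $\tilde s_i$-$\tilde t_i$ path $P_i^\xi$ in $H_i(y^\xi)$.

On each edge, fix an inner point that is none of the finitely many possible points $z_j$. The edge belongs to $P_i^\xi$ if and only if this point lies on one of the pieces, and it lies on at most one. Thus the indicator of the edge is a sum of functions of at most two coordinates of $\xi$. It is therefore a polynomial of degree at most two in $\xi$.

By Lemma \ref{lem:formula}a), the paths $P_1^\xi,\ldots,P_k^\xi$ project to a linkage $X^\xi$ carried by $y^\xi$. Each coordinate of its characteristic vector is a sum of such indicators. Consequently
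\[
f(X^\xi)=\varphi(y^\xi)=\varphi(y)\,\xi_1\cdots\xi_h
\]
agrees on $\{0,1\}^h$ with a polynomial of degree at most $2d$. Multilinear representations are unique and $\varphi(y)\ne0$, so $h\le2d$.

For the second statement, note that each block $Z_b$ has a wall in some $\Omega_i$. Apply Lemma \ref{lem:gate} to this wall with $\alpha=1$. Then $\tilde X_i$ passes through $z$, which lies in a triangle that $b$ moves for $i$. As $z$ is a vertex of $\tilde X_i$ or an inner point of one of its edges, this triangle contains a vertex of $\tilde X_i$.
\end{proof}

\begin{proposition}\label{prop:flat}
One can compute in $N^{\Oh(d+g+k)}$ time a set $\T_0$ of linkages such that every flat cost function of order $d$ that vanishes on $\T_0$ vanishes on all linkages.
\end{proposition}
\begin{proof}
For each type in $\mathcal R$ whose formula is satisfiable, fix a solution $y^0$. Consider every record in $\mathcal R$ of this type, and every way to choose a triangle $\Phi\subseteq\Omega_i$ containing $v$ for each mark $(i,v)$. Take the literals on these variables $y_i(\Phi)$ that are false in $y^0$. Starting from $y^0$, make true all literals that are reachable from them. If this is consistent and gives a solution, add one linkage carried by it to $\T_0$. There are $N^{\Oh(d+g+k)}$ choices.

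Suppose that $f$ is flat, has order $d$, and is nonzero on some linkage. By Lemma \ref{lem:formula}c), $\varphi$ is not identically zero for the type of that linkage. Choose $y$ as at the start of this subsection, and a linkage $X$ carried by $y$. The vertices given by Proposition \ref{prop:degree} are the marks of a record of $X$. So one of our choices takes exactly one literal from each block. By Lemma \ref{lem:blocks}b), this choice produces $y$. The linkage added for it has cost $\varphi(y)\ne0$.
\end{proof}

\section{The QSPP on digraphs of bounded genus}\label{sec:main}

Algorithm \ref{alg:test} combines Propositions \ref{prop:switch} and \ref{prop:flat}. The pendant arcs, holes and subdivisions are used only inside those propositions. The recursion works with subgraphs of the original embedded digraph.

\begin{algorithm}[ht]
\caption{\sc Test-set}\label{alg:test}
\begin{algorithmic}
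\State \textbf{Input:} An embedded digraph $G$, terminal pairs $\pi$, and an integer $d\ge0$.
\State \textbf{Output:} A $d$-test set for the $\pi$-linkages of $G$.
\Procedure{Test-set}{$G,\pi,d$}
\If{a terminal is not in $G$, or two pairs share a vertex}
\State \Return $\emptyset$
\EndIf
\State $\T\gets$ the set $\T_0$ from Proposition \ref{prop:flat}
\If{$d\geq1$}
\State $\mathcal S\gets$ the list from Proposition \ref{prop:switch}
\For{each $(B,B')\in\mathcal S$, from $u$ to $v$ say, and each pair $(s_i,t_i)$ of $\pi$}
\State $G'\gets G$ without the inner vertices of $B$ and $B'$
\State $\pi'\gets\pi$ with $(s_i,t_i)$ replaced by $(s_i,u),(v,t_i)$
\For{each $Y\in\textsc{Test-set}(G',\pi',d-1)$}
\State add $Y+B$ and $Y+B'$ to $\T$
\EndFor
\EndFor
\EndIf
\State \Return $\T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:surface}
Let $G$ be embedded in a surface of Euler genus $g$, and let $\pi$ consist of $k\ge1$ pairs. The algorithm {\sc Test-set} computes a $d$-test set for the $\pi$-linkages of $G$ in $N^{\Oh(d+g+k)}$ time.
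\end{theorem}
\begin{proof}
We use induction on $d$. Constant functions are flat, so the case $d=0$ follows from Proposition \ref{prop:flat}. Let $d\geq1$, and let $f$ have order $d$ and vanish on $\T$.

Fix $(B,B')\in\mathcal S$ and $i$. The applications of this switch to the $i$th path of a linkage are exactly the steps from $Y+B$ to $Y+B'$, where $Y$ is a $\pi'$-linkage of $G'$. In particular, $\T$ consists of $\pi$-linkages. The polynomial
\[
f'(x)=f(x+B)-f(x+B')
\]
has degree at most $d-1$, since the terms of degree $d$ cancel. It vanishes on the output of the recursive call. By induction, it vanishes on all $\pi'$-linkages of $G'$. Thus no application of a switch from $\mathcal S$ changes $f$. By Proposition \ref{prop:switch}, $f$ is flat. By Proposition \ref{prop:flat}, it vanishes on all linkages.

The recursion has depth at most $d$, and each call makes $N^{\Oh(1)}$ further calls. Every call has at most $k+d$ terminal pairs. This gives the running time.
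\end{proof}

We next allow digraphs that are assembled from many embedded pieces. The dynamic program follows the one of Johnson et al.~\cite{JRST} for disjoint paths. It keeps its tables small by linear algebra, as in Raz and Shpilka \cite{RS}.

For a linkage $X$ and $U\subseteq V$, let $X[U]$ consist of the vertices of $X$ in $U$ and the arcs of $X$ with both ends in $U$. A \emph{$(g,w)$-decomposition} of $(G,s,t)$ is a rooted binary tree of nonempty vertex sets with the following properties.
\begin{enumerate}
\item[(i)] The root is $V$, and the two children of an inner node partition it.
\item[(ii)] For each leaf $U$, the induced subgraph $G[U]$ is given with an embedding of Euler genus at most $g$.
\item[(iii)] For each node $U$ and each $s$-$t$ path $P$, the graph $P[U]$ has at most $w$ components.
\end{enumerate}
A digraph embedded with Euler genus $g$ has a $(g,1)$-decomposition with a single node.

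\begin{theorem}\label{thm:main}
Let $d\geq1$. Given a $(g,w)$-decomposition of $(G,s,t)$, a $d$-test set for the $s$-$t$ paths, with at most $(m+1)^d$ elements, can be computed deterministically in $N^{\Oh(d+g+w)}$ time. Hence, for a rational cost function of order $d$ and encoding length $L$, one can find a linearization vector, or decide that none exists, in $N^{\Oh(d+g+w)}L^{\Oh(1)}$ time.
\end{theorem}
\begin{proof}
Let $U$ be a node, and let $\pi$ be a possibly empty list of at most $w$ pairs of vertices in $U$. Let $\F(U,\pi)$ be the set of $\pi$-linkages $X$ of $G[U]$ such that $X[U']$ has at most $w$ components for every descendant $U'$ of $U$. We compute a $d$-test set for each of these $N^{\Oh(w)}$ families, from the leaves upwards. At a leaf we use Theorem \ref{thm:surface}; the case of empty $\pi$ is trivial.

Let $U$ have children $U_1,U_2$. A member of $\F(U,\pi)$ splits into a member of some $\F(U_1,\pi_1)$, a member of some $\F(U_2,\pi_2)$, and a set $E$ of at most $2w$ arcs. Each arc of $E$ leads from the last vertex of a path in one child to the first vertex of a path in the other. Since $U_1$ and $U_2$ are disjoint, whether three such parts form a $\pi$-linkage depends only on $(\pi_1,\pi_2,E)$. Therefore $\F(U,\pi)$ is the union of the sets
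\[
E+\F(U_1,\pi_1)+\F(U_2,\pi_2)
\]
over $N^{\Oh(w)}$ triples, which we can list. Parts a) and b) of Lemma \ref{lem:test} give a test set for this union. At every node we reduce the test sets by part c).

By (iii), $\F(V,((s,t)))$ is the set of all $s$-$t$ paths. It remains to solve the linear program \eqref{eq:lin} on its test set.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $d$, $g$ and $a$. Suppose that $G$ has a set of at most $a$ vertices after whose deletion every strong component has Euler genus at most $g$. Then the linearization problem for costs of order $d$ on $G$ is solvable in polynomial time. In particular, this holds for the QSPP on every planar digraph.
\end{corollary}
\begin{proof}
For each fixed surface, one can test embeddability and find an embedding in linear time \cite{Mohar}. So we can find a suitable vertex set $\Lambda$ by trying all sets of size at most $a$. List the strong components of $G-\Lambda$ in topological order, followed by the vertices of $\Lambda$ as singletons. Take these sets as leaves, and the unions of initial segments of the list as inner nodes.

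Deleting $\Lambda$ splits an $s$-$t$ path into at most $a+1$ paths. Each of them meets a strong component of $G-\Lambda$, or an initial segment of these components, in at most one subpath. Every other node is a singleton or omits at most $a$ vertices of $G$. So we have a $(g,a+1)$-decomposition, and Theorem \ref{thm:main} applies.
\end{proof}

The size of a test set must grow with an exponent that is linear in $d$. Indeed, on a chain of $j$ pairs of parallel arcs, the cost functions of order $d$ form a space of dimension $\sum_{i\le d}\binom{j}{i}$.

\section{The QSPP on directed grid graphs with sparse costs}\label{sec:grid}

The directed grid graph $G_{p,q}$ has vertices $v_{i,j}$ for $1\le i\le p$ and $1\le j\le q$. Each arc increases one index by one, and $s=v_{1,1}$, $t=v_{p,q}$. Here the algorithm of \cite{Cela25} takes $\Oh(p^2q^2)$ time, which is optimal for dense matrices. Many matrices are sparse; for example, $Q$ has $\Oh(pq)$ nonzero entries if only adjacent arcs interact. The test below is a special case of the two-path condition from \cite{Cela25}. As in \cite{HS18}, we assume that $c\geq0$ and that $Q$ is symmetric and nonnegative, and we count arithmetic operations.

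\begin{proposition}\label{prop:grid}
If $Q$ is given by a list of its $\nu$ nonzero entries, then the linearization problem for the QSPP on $G_{p,q}$ can be solved in $\Oh(pq+\nu)$ time.
\end{proposition}
\begin{proof}
An $s$-$t$ path is given by the columns $J_1\le\cdots\le J_{p-1}$ in which it passes from one row to the next. For a cell $F=(i,j)$ with $i<p$ and $j<q$, let $z_F=1$ if $J_i\le j$, and $z_F=0$ otherwise. Let $\delta_F$ be the vector of the path $(v_{i,j},v_{i+1,j},v_{i+1,j+1})$ minus that of $(v_{i,j},v_{i,j+1},v_{i+1,j+1})$. Let $x^0$ be the path with all $J_i=q$. Every $s$-$t$ path $x$ satisfies
\[
x=x^0+\sum_Fz_F\delta_F,\qquad z_{(i,j)}=\sum_{j'\le j}x_{(v_{i,j'},v_{i+1,j'})}.
\]
Substitute the first equation into the cost function. Each arc lies on at most two cells, so this gives $\Oh(pq+\nu)$ terms in $z$. We collect equal monomials by radix sort.

Call the cells $F=(i,j)$ and $F'=(i',j')$ \emph{separated} if $i<i'$ and $j<j'$, or vice versa. For separated cells, there are four paths that realize all values of $(z_F,z_{F'})$ and agree on all other cells. The alternating sum of their costs is the coefficient of $z_Fz_{F'}$, whereas it is zero for linear costs. So the instance is not linearizable unless all these coefficients vanish.

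Suppose that they vanish. Any other two cells can be named so that $i\le i'$ and $j'\le j$, and then $z_Fz_{F'}=z_{F'}$ on all paths. The cost is thus an affine function of $z$. By the second equation, partial sums along the rows turn it into arc costs $c'$ in $\Oh(pq)$ time. We add the constant term to the arcs leaving $s$.

Finally, compute the $c'$-distance $\theta(v)$ from $s$ to each vertex $v$, in $\Oh(pq)$ time. Replace $c'_{uv}$ by $c'_{uv}+\theta(u)-\theta(v)\ge0$, and add $\theta(t)\ge0$ to the arcs leaving $s$. This preserves all path costs and gives a linearization vector.
\end{proof}

\section{Conclusion}

We have shown that the linearization problem stays tractable in the presence of directed cycles when the genus is bounded. Theorem \ref{thm:surface} gives test sets for costs of any fixed order on any fixed surface. Theorem \ref{thm:main} and Corollary \ref{cor:main} give a polynomial-time linearization algorithm for a class that contains all planar and all acyclic digraphs. Proposition \ref{prop:grid} gives an optimal algorithm for sparse costs on directed grid graphs.

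We have not optimized the exponents, and on acyclic digraphs the algorithm of \cite{Cela25} is much faster than that of Theorem \ref{thm:main}. We leave open whether the QSPP on planar digraphs can be linearized in time close to $\Oh(m^2)$.

\end{document}
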